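# Limits of Online Residual Learning under Gradual, State-Dependent Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online residual learning corrects a robot's model using data from its recent trajectory. We ask how far its guarantees can be extended when the residual depends on the state. We study deterministic controllers for sampled first- and second-order dynamics with known input gain, exact measurements and unconstrained inputs. The residual starts at zero, is $L$-Lipschitz in an $n$-dimensional state, and drifts by at most $\delta$ per step at each state. For fixed $n$ and every $L$, the best worst-case tracking error has order $(1+L)^{n+1}\delta$, up to a doubly logarithmic factor in the second-order case. For $L\ge8$, any controller with a finite worst-case error must make excursions of order $L^{n+1}\delta$ infinitely often, even when its nominal model is exact. A controller that instead settles on the nominal plant, as sliding-window ridge regression does, has a worst-case error that grows linearly in time. For scalar first-order plants, excursions become necessary exactly at $L=3/2+\sqrt2$.**

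***Index Terms*—Model Learning for Control, Adaptive Control, Limits of Feedback**

## I. INTRODUCTION

A MODEL that is accurate when a robot is deployed becomes less accurate as loads change and parts wear. Sun et al. [1] compensate by fitting a residual model to a sliding window of recent data. Their approach rests on two intuitions. First, it is enough to learn near the current trajectory. Second, when the dynamics change gradually, the controller keeps producing the data it needs.

Their stability theorem assumes that the residual changes slowly *along the closed-loop trajectory*. But the residual is a function of the state, so this is partly an assumption about the behavior of the controller. Our goal is to find what can be guaranteed when slow change is assumed only of the plant.

We find that the second intuition holds in a strong form for a suitable controller. If the input gain is known and the residual drifts gradually from zero, the error can be kept bounded for every Lipschitz constant $L$. For a residual that is unknown from the start, feedback already fails at $L=3/2+\sqrt2$ [2].

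The first intuition, however, fails for $L\ge8$. While the robot tracks well, the dynamics change at states it no longer visits, and a small disturbance can carry it there. The controller must therefore *rehearse*: it must keep leaving its target to refresh its data.

We prove a lower bound on the size of these excursions, and construct a sliding-window controller whose worst-case error has the same power of $L$. We then apply the analysis to the method of [1] and to scalar plants.

### A. Related Work

*1) Capability of feedback:* The closest work is that of Xie and Guo [2]. They show that scalar first-order plants with a fixed, unknown $L$-Lipschitz nonlinearity can be stabilized exactly when $L<3/2+\sqrt2$. Zhang and Guo [3] prove impossibility results at higher order. Liu [4] characterizes the threshold for vector states through a game whose plays are realized by Lipschitz maps. We borrow nearest-neighbor cancellation and the escaping adversary from this literature, and our Theorem 3 adapts the two main estimates of [2]. In our setting the plant is known initially but data expire. The threshold for boundedness then disappears, and we determine the error growth that replaces it.

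*2) Adaptive control:* Tolerance to slow variation is well studied for parametric plants ([5], [6]). Bursting after a loss of excitation is also classical ([7], [8]), but those results concern particular families of estimators. Our lower bound covers every deterministic controller. Ho [9] finds the exact minimax peak error for a scalar linear plant with a constant unknown pole. There, purely passive learning is optimal.

*3) Exploration and forgetting:* Revisiting long-untried actions in a changing environment appears in Dyna [10], and we take the word rehearsal from continual learning [11]. Counting prediction failures by a covering argument is familiar from exploration in metric spaces [12]. Iten et al. [13] study drifting nonparametric dynamics through episodic regret. We bound the error at every step of one infinite trajectory without resets.

### B. Conventions

Throughout, $\|\cdot\|$ is the maximum norm and cubes are axis-parallel. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences. As in [1], a bar marks a nominal quantity and a tilde marks an estimate. Constructions and proofs take $\delta=1$. This loses nothing, since dividing outputs, inputs and residuals by $\delta$ leaves $L$ unchanged.

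## II. METHOD

### A. State-Dependent Residual Dynamics

Consider the control-affine output dynamics of [1], with tracking error $y\in\mathbb R^d$ and an unknown bias:
$$\ddot y_t=\bar\alpha_tu_t+\bar\beta_t+\hat\beta_t(y_t,\dot y_t).$$
The nominal terms are known functions of time and $(y_t,\dot y_t)$, and $\bar\alpha_t$ has full row rank. With sampling period $h$, we use the discretization $\dot y_t=(y_t-y_{t-1})/h$ and $\ddot y_t=(\dot y_{t+1}-\dot y_t)/h$. Setting $v_t=2y_t-y_{t-1}+h^2(\bar\alpha_tu_t+\bar\beta_t)$ gives
$$y_{t+1}=v_t+f_t(x_t),\qquad x_0=0,\tag{1}$$
where $x_t=[y_{t-1};y_t]$, and $f_t$ is $h^2\hat\beta_t$ written in these coordinates. We call this the case of order $p=2$.

We also treat order $p=1$, where (1) holds with $x_t=y_t$. It describes velocity tracking with a velocity-dependent residual. In both cases the state has dimension $n=pd$.

Fix $L,\delta>0$. A *plant* is a sequence of maps $f_t:\mathbb R^n\to\mathbb R^d$ satisfying two assumptions.

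**Assumption 1:** $\|f_t(x)-f_t(x')\|\le L\|x-x'\|$ for all $t,x,x'$.

**Assumption 2:** $f_0\equiv0$, and $\|f_{t+1}(x)-f_t(x)\|\le\delta$ for all $t,x$.

Assumption 2 is the drift condition of [1] with the state held fixed, together with an initially correct model. The *nominal plant* has $f_t\equiv0$ for all $t$.

A *controller* $\pi$ is any sequence of deterministic rules $v_t=\pi_t(y_0,\dots,y_t)$. It may depend on $L$ and $\delta$. Its worst-case errors are
$$E_t(\pi)=\sup_{\text{plants}}\ \max_{s\le t}\|y_s\|,\qquad E(\pi)=\sup_tE_t(\pi).$$
We write $E^{\rm nom}(\pi)$ for $\limsup_t\|y_t\|$ on the nominal plant. The controller $v_t=0$, which does no learning, has $E^{\rm nom}=0$ and $E_t=(t-1)\delta$ for $t\ge1$.

### B. Data Collection by Rehearsal

The label $w_s=f_s(x_s)=y_{s+1}-v_s$ is available from time $s+1$. Define the *uncertainty*
$$U_t=\min\Big\{t,\ \min_{0\le s<t}\big(L\|x_t-x_s\|+t-s\big)\Big\}.\tag{2}$$
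Let $\tilde w_t=w_s$ if a sample $s$ attains this minimum, and $\tilde w_t=0$ otherwise. The assumptions give $\|w_t-\tilde w_t\|\le U_t$. To *aim at* $z$ is to apply $v_t=z-\tilde w_t$, which ensures
$$\|y_{t+1}-z\|\le U_t.\tag{3}$$

Our controller maintains fresh samples throughout a large cube. By (3), it can place a sample accurately when $U_t$ is small. It therefore alternates between returning to the origin, where data are dense, and making short trips.

*1) Parameters:* Replace $L$ by $\max\{16,\lceil L\rceil\}$, which only enlarges the class of plants. Put $\lambda=1$ if $p=1$, and $\lambda=\lceil(\ln\ln L)^{1/(n+1)}\rceil$ if $p=2$. For a large integer $A$ depending only on $n$, set
$$r=AL^n,\qquad g=\lambda r,\qquad T=Lg,\qquad R=4T.$$
Let $G$ consist of the points of $g\mathbb Z^d$ with norm at most $R-g$, and put $M=|G|=(8L-1)^d$. The points of $G^p$ are called *nodes*. Every state of norm at most $R$ is within $g$ of a node.

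*2) Schedule:* Time is divided into *epochs* of $T$ steps. A node is *visited* at time $s$ if it is within $g$ of $x_s$. It is *open* at time $t$ if it has not been visited at any time $s\le t$ in the current epoch.

Time $t$ is *ready* if $\|x_t\|\le r$ and $U_t\le r$. A *trip* starts at every ready time at which some node is open and no trip is in progress. Outside trips, the controller aims at zero.

*3) First-order trips:* A trip takes one step and aims at an open node.

*4) Second-order trips:* Reaching a node $[a;b]$ takes two accurate steps, and the second starts far from the origin. We limit the states that must be learned accurately by tying the destination to the point of departure.

Partition $[-r,r]^d$ into $m=\lceil4L/\lambda\rceil^d$ cubes of side at most $g/(2L)$, called *stations*. Call $a\in G$ an *open row* if some node $[a;b]$ is open. Each station is assigned to a row at the start of the epoch, and reassigned whenever its row closes, as long as open rows remain. Assignments are made one at a time, always to an open row holding the fewest stations.

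A trip starting at time $t$ takes the row $a$ of the station containing $y_t$, selects an open node $[a;b]$, and aims at $a$. If $U_{t+1}\le g$, the trip *succeeds* and aims next at $b$. Otherwise it *fails* and aims next at zero. A trip interrupted by the end of an epoch is dropped.

### C. Theoretical Analysis

Both theorems concern (1) under Assumptions 1 and 2, with any $d\ge1$ and $p\in\{1,2\}$.

**Theorem 1:** Let $L\ge8$, and put
$$W=\begin{cases}\frac1{18}(L/64)^{n+1}&\text{if }L\ge\max\{1152,\ 8n\log_2L\},\\[2pt] \frac14&\text{otherwise.}\end{cases}$$
Every controller with $E^{\rm nom}(\pi)<W\delta$ satisfies
$$\liminf_{t\to\infty}E_t(\pi)/t\ge\delta/4.$$

**Theorem 2:** Let $\Lambda=1$ if $p=1$, and $\Lambda=(\ln\ln(L+16))^{1/(n+1)}$ if $p=2$. For every $L>0$, the controller of Subsection II-B satisfies
$$E(\pi)\le C(1+L)^{n+1}\Lambda\,\delta.$$
It needs only a clock and a sliding window of at most $C(1+L)^{n+1}\Lambda$ samples.

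The second case in the definition of $W$ covers a bounded range of $L$, so $W\ge cL^{n+1}$. Theorem 1 thus gives $E(\pi)\ge cL^{n+1}\delta$ for every controller when $L\ge8$. For any $L$, two constant maps $f_1$ of opposite sign give $E(\pi)\ge\delta$. Hence, for all $L>0$,
$$c(1+L)^{n+1}\delta\ \le\ \inf_\pi E(\pi)\ \le\ C(1+L)^{n+1}\Lambda\,\delta.\tag{4}$$

Intuitively, halving the uncertainty in the region where the next state may land takes about $L^n$ samples. In that time the plant drifts by $L^n\delta$. The plant can therefore steer the state by this amount, and keep gaps of this width unvisited. Inside a gap, the residual can differ from the nearby data by $L$ times its width.

The proofs use four lemmas, which are proved in the appendix. For the lower bound, an adversary chooses $w_t$ after seeing $v_t$ and sets $y_{t+1}=v_t+w_t$. A finite play is *consistent* if, for all its times $s<t$,
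$$w_0=0,\qquad\|w_t\|\le t,\qquad\|w_t-w_s\|\le L\|x_t-x_s\|+t-s.\tag{5}$$

**Lemma 1:** Every consistent play against $\pi$ is an initial part of the trajectory of $\pi$ on some plant.

The adversary has *reach* $\rho$ at time $t$ if $U_t\ge2\rho$ and $\|w_s\|\le\rho$ for all $s<t$. Any choice with $\|w_t\|\le\rho$ then preserves (5). In particular, it can *push*, making $\|y_{t+1}\|=\|v_t\|+\rho$.

For the next lemma, let $L\ge1152$, $q=(L/64)^d$ and $\kappa=q^p/18\ge1$. Given an integer $t_0\ge2\kappa$, define for $t\ge t_0$
$$\rho_t=\min\{2^{t-t_0-1},\kappa\},$$
$$\mathcal N_t=\{s:\ 0<t-s<2\rho_{t+1},\ \|y_t-y_s\|<2\rho_{t+1}/L\}.$$
Call $t$ *good* if the adversary has reach $\rho_t$ and, when $p=2$, also $|\mathcal N_t|\le q/3$.

**Lemma 2:** Suppose $t$ is good, and $Q\subset v_t+[-\rho_t,\rho_t]^d$ is a closed cube of side $\rho_t/4$. Some choice of $y_{t+1}\in Q$ makes $t+1$ good.

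**Lemma 3:** Let $Q\subset\mathbb R^n$ have diameter at most $\rho/(2L)$. Among any $\tau$ consecutive times, at most $1+2\tau/\rho$ have both $x_t\in Q$ and $U_t>\rho$.

**Lemma 4:** Suppose some node stays open throughout an epoch. The number $P$ of trips started in that epoch satisfies $P\le M$ if $p=1$. If $p=2$, it satisfies
$$P\le1+M^2(4+\ln M)+2m^2T/g.$$

*Proof of Theorem 1:* Choose $t_*$ such that $\|y_t\|\le W$ for all $t\ge t_*$ on the nominal plant. Take $t_0$ large, put $H=t_0-t_*$, and play $w_t=0$ for $t<t_0$. Define
$$Y_t=\max\Big\{W,\ \max_{t_*\le s\le t}\|y_s\|\Big\},$$
so that $Y_{t_0}=W$. Call $t>t_0$ a *breakout* if
$$Y_{t-1}\le(1-4/L)Y_t\quad\text{and}\quad\|w_s\|\le2Y_t\ \text{ for all }s<t.$$

*Step 1: One breakout suffices.* At a breakout we have $\|y_t\|=Y_t$, so $L\|x_t-x_s\|\ge4Y_t$ for $t_*\le s<t$. All other terms in (2) are at least $H$. Thus
$$U_t\ge\min\{4Y_t,H\}.\tag{6}$$
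If $4Y_t\le H$, the adversary has reach $2Y_t$, and a push gives $Y_{t+1}\ge2Y_t$. Since $L\ge8$, time $t+1$ is another breakout. After $O(\log t_0)$ such steps, the error exceeds $H/4$.

It remains to force a breakout within a number of steps after $t_0$ that is bounded independently of $t_0$. For every large $t_0$, Lemma 1 then gives a plant with error above $(t_0-t_*)/4$ by time $t_0+O(\log t_0)$. Since $E_t$ is nondecreasing, this proves the theorem.

If $W=1/4$, then $U_{t_0}\ge1$ gives reach $1/2$, and one push is a breakout. Assume from now on that the first case in the definition of $W$ applies, so $W=L\kappa/64\ge\kappa$.

*Step 2: Building reach.* Time $t_0$ is good, because $U_{t_0}\ge1$ and $|\mathcal N_{t_0}|\le1$. Apply Lemma 2 with arbitrary admissible cubes until the first time $t_1$ with $\rho_{t_1}=\kappa$. This takes at most $\log_2\kappa+2\le n\log_2L$ steps.

All labels so far have norm at most $\kappa\le W$. If there has been no breakout, Bernoulli's inequality gives
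$$Y:=Y_{t_1}\le W(1-4/L)^{-n\log_2L}\le2W=L\kappa/32.$$

*Step 3: Keeping gaps unvisited.* Let $t_2=t_1+\lceil8W\rceil$. For $t_1\le t\le t_2$, we either force a breakout or maintain that $t$ is good and $Y_t=Y$.

If $\|v_t\|>Y-\kappa/2$, a push with reach $\kappa$ gives
$$Y_{t+1}>Y+\kappa/2\ge(1+16/L)Y.$$
This is a breakout, since $(1-4/L)(1+16/L)\ge1$.

Otherwise the cube $B_t=v_t+[-\kappa/2,\kappa/2]^d$ lies in $\{\|y\|\le Y\}$. The range of its first coordinate contains two consecutive multiples of $\kappa/2$. Taking the middle half of the interval between them, we find a cube $Q\subset B_t$ of side $\kappa/4$ whose first coordinates are all at least $\kappa/8$ from $(\kappa/2)\mathbb Z$. For $t<t_2$, apply Lemma 2 to $Q$. At $t=t_2$, choose instead $y_{t_2+1}\in B_{t_2}$ with first coordinate in $(\kappa/2)\mathbb Z$.

*Step 4: Using a gap.* For $t_1<s\le t_2$, we now have $L\|x_{t_2+1}-x_s\|\ge L\kappa/8=8W$. Every other term in (2) is at least $t_2+1-t_1\ge8W$. So the adversary has reach $4W$ at time $t_2+1$. A push gives $Y_{t_2+2}\ge4W\ge2Y$, which is a breakout. ∎

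*Proof of Theorem 2:* We use the enlarged $L$ of Subsection II-B. We prove two claims by induction over epochs:

(i) $U_t\le R$ and $\|x_t\|,\|x_{t+1}\|\le R$ at every time $t$ of the epoch;

(ii) every node is visited during the epoch.

*Step 1: Staying in the cube.* In the first epoch, $U_t\le t<R$. In a later epoch, any state with $\|x_t\|\le R$ is within $2g$ of a sample from the previous epoch. Hence
$$U_t\le2Lg+2T=R.$$
The controller either aims at zero, or aims at a point of $G$ while $U_t\le g$. In both cases (3) gives $\|y_{t+1}\|\le R$. Induction on $t$ proves (i).

*Step 2: A potential for the returns.* Suppose (ii) fails. Then every ready time in the epoch belongs to a trip. Define
$$e_j=\Big(1+\frac1{2n}\Big)^j-1,\qquad r_j=2^{e_j}r,$$
and let $J$ be the least index with $r_J\ge R$. Since $R/r=4L\lambda\le4L^2$, we have $1\le J\le C\ln\ln L$. Constants in this proof do not depend on $A$ until it is fixed at the end.

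Let $\ell(z)$ be the least $j\ge0$ with $z\le r_j$, and put
$$\Phi_t=\begin{cases}2\ell(\|y_t\|)&\text{if }p=1,\\ \max\{2\ell(\|y_t\|),\ 2\ell(\|y_{t-1}\|)-1\}&\text{if }p=2.\end{cases}$$
By (i), $0\le\Phi_t\le2J$ throughout the epoch and at the first time after it.

Consider a step outside trips, and write $j=\ell(\|x_t\|)$ and $i=\ell(U_t)$. Then $\Phi_t\ge2j-1$, and $\ell(\|y_{t+1}\|)\le i$ by (3).

- If $i<j$, both $2\ell(\|y_{t+1}\|)$ and $2\ell(\|y_t\|)-1$ are at most $\Phi_t-1$. Thus $\Phi_{t+1}-\Phi_t\le-1$.
- If $i\ge j$, then $i\ge1$ because $t$ is not ready. Also $\Phi_{t+1}\le2i$, so $\Phi_{t+1}-\Phi_t\le-1+3i$. Let $S_i$ count the steps of this kind with a given $i$.

Each of the at most $2P$ steps within trips has $\Phi_{t+1}-\Phi_t\le-1+3J$. Summing over the epoch gives
$$T\le2J+3\sum_{i=1}^JiS_i+6JP.\tag{7}$$

*Step 3: Counting.* A step counted by $S_i$ has $\|x_t\|\le r_i$ and $U_t>r_{i-1}$. Cover $[-r_i,r_i]^n$ by at most $(5Lr_i/r_{i-1})^n$ cubes of side at most $r_{i-1}/(2L)$. Apply Lemma 3 to each. Using $r_{i-1}<4T$ and $n(e_i-e_{i-1})=(e_{i-1}+1)/2$, we get
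$$S_i\le\Big(\frac{5Lr_i}{r_{i-1}}\Big)^n\frac{6T}{r_{i-1}}=6\sqrt2\cdot5^n\,2^{-e_{i-1}/2}\,\frac TA.$$
The exponents $e_i$ grow geometrically, so $\sum_iiS_i\le CT/A$.

Next, $M^p\le(8L)^n$ and $T/A=\lambda L^{n+1}$, so
$$JM^p(4+\ln M)\le CL^n\ln L\,\ln\ln L\le CT/A.$$
For $p=2$ we also have $m^2\le(5L/\lambda)^n$, and therefore
$$\frac{Jm^2T}{g}\le\frac{5^nJ}{\lambda^{n+1}}\cdot\frac TA\le\frac{CT}A.$$
Lemma 4 now gives $J(1+P)\le CT/A$. Thus (7) implies $T\le CT/A$, which is false for large $A$. This proves (ii).

By (i), the error never exceeds $R=4A\lambda L^{n+1}$, and no sample older than $R$ attains the minimum in (2). The schedule depends only on the current epoch, so a window of length $R+T$ suffices. ∎

## III. APPLICATIONS

### A. Sliding-Window Ridge Regression

The method of [1] regresses the nominal prediction errors on the last $k$ inputs, and passes the corrected model to a baseline controller.

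**Corollary 1:** Apply this method to (1) with $L\ge8$, using a deterministic baseline under which $y_t\to0$ on the nominal plant. For every $\delta>0$, every window size and every positive ridge parameter, $\liminf_tE_t/t\ge\delta/4$.

*Proof:* On the nominal plant all labels vanish, so the learned residual is zero and the method coincides with its baseline. Hence $E^{\rm nom}=0$, and Theorem 1 applies. ∎

The corollary is consistent with the theorem of [1], whose hypotheses are imposed along the trajectory. It shows that these hypotheses cannot be replaced by Assumptions 1 and 2, however slow the drift. A richer regressor or a longer memory does not help if the controller still settles. Deterministic probing does not help either, unless it creates nominal errors of order $L^{n+1}\delta$.

The failure persists for bounded residuals. Suppose that $\|f_t(x)\|\le F$ for all $t$ and $x$, where $F\ge4W\delta$. In the proof of Theorem 1, all labels before the first breakout have norm at most $4W$. Take $H\ge2F$, and stop doubling at the first breakout with $2Y_t>F$. By (6), the adversary then has reach $F$ and can force error $F$. Clipping the plant from Lemma 1 coordinatewise to $[-F,F]$ preserves both assumptions and this trajectory. So a controller with $E^{\rm nom}<W\delta$ has no worst-case advantage over $v_t=0$.

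### B. Scalar Velocity Tracking

In the scalar first-order case, we can locate the point where rehearsal becomes necessary.

**Theorem 3:** Let $p=d=1$. A controller with $E(\pi)<\infty$ and $E^{\rm nom}(\pi)=0$ exists if and only if $L<3/2+\sqrt2$.

The proof is in the appendix. In [2], this constant marks the end of stabilizability. Under gradual drift, Theorem 2 keeps the error bounded beyond it, and the constant marks the end of the controller's ability to settle.

## IV. DISCUSSION

We have determined the optimal power of $L$ in the tracking error for gradually drifting Lipschitz residuals. For large $L$, an error of this order must be paid even on a plant that never changes. The bounds in (4) match up to constants at first order. At second order they differ by $(\ln\ln(L+16))^{1/(n+1)}$, and we do not know whether this factor is needed.

The constant $L$ measures sensitivity per sampling step, so the lower bound concerns residuals that are stiff relative to the control rate. We do not claim that the experiments of [1] lie in this regime, and our constants are not tuned for hardware. Theorem 1 also applies to controllers with torque limits, and to larger plant classes with uncertain input gain. Theorem 2 needs a known gain and enough torque to cancel the residual. We leave open its extension to uncertain gains, and the performance of randomized controllers against plants chosen independently of their randomness.

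## APPENDIX

### A. Proofs

*1) Proof of Lemma 1:* Give $\mathbb R^n\times\{0,1,\dots\}$ the metric $L\|x-x'\|+|t-t'|$. Prescribe the value $0$ on $\mathbb R^n\times\{0\}$ and the value $w_t$ at $(x_t,t)$. By (5), each coordinate of this partial function is 1-Lipschitz.

A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space [14]. Extending each coordinate gives a plant with $f_t(x_t)=w_t$. Since $\pi$ is deterministic, it reproduces the play on this plant. ∎

*2) Proof of Lemma 2:* The cube $Q$ contains a grid of $(\lfloor L/64\rfloor+1)^d\ge q$ candidates with spacing $16\rho_t/L$. Since $\rho_{t+1}\le\rho_{t+2}\le4\rho_t$, each earlier output is at distance less than $2\rho_{t+2}/L$ from at most one candidate.

Every candidate keeps all labels bounded by $\rho_{t+1}$, and $t+1>2\kappa$. So a candidate fails to give reach $\rho_{t+1}$ only if some $s\le t$ satisfies
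$$t+1-s<2\rho_{t+1},\qquad\|x_{t+1}-x_s\|<2\rho_{t+1}/L.$$
Each $s$ excludes at most one candidate. For $p=1$, fewer than $2\kappa=q/9$ are excluded, and we are done.

For $p=2$, the first block of the state shows that $s-1\in\mathcal N_t$. Hence at most $q/3$ candidates are excluded. The sets $\mathcal N_{t+1}$ produced by different candidates are disjoint, and together contain fewer than $2\kappa$ times. So at most $6\kappa/q=q/3$ candidates give $|\mathcal N_{t+1}|>q/3$. Some candidate meets both requirements. ∎

*3) Proof of Lemma 3:* If $s<t$ are two such times, then $\rho<U_t\le\rho/2+t-s$. The times are therefore more than $\rho/2$ apart. ∎

*4) Proof of Lemma 4:* For $p=1$, the selected node is visited at the next time, by (3). Different trips therefore select different nodes, and $P\le M$.

For $p=2$, a successful trip starting at $t$ visits its node at $t+2$. There are thus at most $M^2$ successes. At most one trip is dropped.

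To count failures, we first count assignments. An assignment made while $j$ rows are open leaves its row with at most $\lfloor(m-1)/j\rfloor+1=\lceil m/j\rceil$ stations. The $i$th row to close, with ties ordered arbitrarily, received its stations while at least $M-i+1$ rows were open. Since $m\le M$, the total number of assignments is at most
$$m+\sum_{j=1}^M\lceil m/j\rceil\le M(3+\ln M).$$

Consider an assignment of station $Z$ to row $a$ that lasts $\tau$ steps. A trip started under it at time $t$ has
$$x_{t+1}\in Z\times\big(a+[-r,r]^d\big).$$
This set is a union of $m$ sets of diameter at most $g/(2L)$. By Lemma 3, at most $m(1+2\tau/g)$ of these trips fail. The durations of all assignments sum to $mT$, so there are at most $M^2(3+\ln M)+2m^2T/g$ failures. ∎

*5) Proof of Theorem 3:* We first prove a uniform form of the sequence estimate in [2].

**Claim 1:** Let $2\le L<3/2+\sqrt2$ and $\omega>0$. Let $0=\sigma_0\le\sigma_1\le\cdots$ be a finite sequence, and let $D_t$ be its largest increment up to index $t$, with $D_0=0$. Suppose
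$$\sigma_{t+1}\le\max\{\sigma_t,\ \sigma_t/2+LD_t+\omega\}.\tag{8}$$
Then $\sigma_t\le K\omega$ for all $t$, where $K$ depends only on $L$.

*Proof:* Let $\Delta_1<\Delta_2<\cdots$ be the positive values taken by $D_t$, and let $\Sigma_j$ be their partial sums. By (8),
$$\Delta_1\le\omega,\qquad\Delta_{j+1}\le L\Delta_j-(\Sigma_j-2\omega)/2.$$
Once $\Sigma_j\ge4\omega$, the ratio $\theta_j=\Delta_j/(\Sigma_j-2\omega)$ lies in $(0,2]$, and
$$\theta_{j+1}\le\frac{L\theta_j-1/2}{L\theta_j+1/2}=\theta_j-\frac{L\theta_j^2-(L-1/2)\theta_j+1/2}{L\theta_j+1/2}.$$
The last numerator has discriminant $L^2-3L+1/4<0$. So $\theta_j$ falls at each step by at least a positive amount depending only on $L$. The number of indices with $\Sigma_j\ge4\omega$ is therefore bounded in terms of $L$.

Since $\Sigma_{j+1}\le(1+L)\Sigma_j+\omega$, it follows that $D_t\le K'\omega$ for some $K'=K'(L)$. Induction in (8) gives $\sigma_t\le2(LK'+1)\omega$. ∎

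*Sufficiency.* We may assume $2\le L<3/2+\sqrt2$. Fix an integer $k\ge\max\{2,26KL\}$. The controller works in phases. If $U_t\le2k$, it aims at zero and starts a new phase at $t+1$. Otherwise it aims at the midpoint of the interval spanned by the outputs of the current phase. On the nominal plant, this gives $y_t\equiv0$.

We show by induction that each phase starts at a time $\tau$ with $|y_\tau|\le2k$ and $U_\tau\le13k$. This holds for $\tau=0$.

For $i<k$ and while the phase lasts, let $\sigma_i$ be the length of the interval spanned by $y_\tau,\dots,y_{\tau+i}$. Gaps between neighboring points are at most $D_i$. Hence $U_{\tau+i}\le LD_i+13k$, including at $i=0$. By (3), inequality (8) holds with $\omega=13k$, so $\sigma_i\le13Kk$.

If the phase contains $k$ outputs, two of its first $k$ are within $13Kk/(k-1)\le26K$ of each other. At the later one, $U_t\le26KL+k\le2k$. The phase therefore ends at some $t<\tau+k$. Then $|y_{t+1}|\le2k$, and comparison with the sample at $\tau$ gives $U_{t+1}\le4Lk+k\le13k$. This completes the induction, and shows $E(\pi)\le(2+13K)k$.

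*Necessity.* Let $L\ge3/2+\sqrt2$ and $E^{\rm nom}(\pi)=0$. Choose $t_*$ so that the nominal outputs lie in $[-1/4,1/4]$ from time $t_*$ on. Take $t_0$ large, play $w_t=0$ for $t<t_0$, and play $w_{t_0}=1$. Since $v_{t_0}$ is the next nominal output, $y_{t_0+1}\ge3/4$.

We now use the escape construction of [2]. Let $I_t$ be the smallest interval containing $[-1/4,1/4]$ and $y_{t_0},\dots,y_t$. Write $\sigma_t=|I_t|$ and $\Delta_t=\sigma_t-\sigma_{t-1}$. We play $w_t=1+\phi(y_t)$, where $\phi$ is an $L$-Lipschitz function built outward from $\phi=0$ on $[-1/4,1/4]$. We maintain
$$\Delta_t\ge(\sqrt2-1)\sigma_t,\tag{9}$$
which holds at $t_0+1$ because the ratio there is at least $1/2$.

Given (9), the point $y_t$ lies at distance $\Delta_t$ outside $I_{t-1}$. Extend $\phi$ to $I_t$ with slope $L$ or $-L$. The two resulting values of $y_{t+1}$ differ by $2L\Delta_t$, so one is at least $L\Delta_t$ from the midpoint of $I_t$. Choosing it gives
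$$\Delta_{t+1}\ge L\Delta_t-\sigma_t/2\ge\sigma_t/\sqrt2.$$
Thus (9) persists, and $\sigma_t$ grows geometrically.

Condition (5) holds for pairs with $s\ge t_*$, because $\phi$ is $L$-Lipschitz and the offset $w_t-\phi(y_t)$ changes only once, by one. Its remaining requirements hold as long as $1+L|y_t|\le t_0-t_*$. By Lemma 1, $E(\pi)\ge(t_0-t_*-1)/L$. Letting $t_0\to\infty$ gives $E(\pi)=\infty$. ∎
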